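\documentclass[10pt]{amsart}
\usepackage{amssymb,mathtools,algorithm,algpseudocode,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bx}{\bs{\xi}}
\newcommand{\bet}{\bs{\eta}}
\newcommand{\bmo}{\bs{m}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bp}{\bs{p}}
\newcommand{\bz}{\bs{z}}
\newcommand{\be}{\bs{e}}
\newcommand{\scsp}{\texttt{SCSP}}
\newcommand{\lscsp}{\texttt{LSCSP}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

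\title[Freezing of streaming Carath\'eodory-Steinitz pruning]{Almost sure freezing of streaming Carath\'eodory-Steinitz pruning on nondegenerate independent samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Streaming Carath\'eodory-Steinitz pruning reduces a positive $M$-point quadrature rule to $N$ points while preserving its moments over an $N$-dimensional function space. It reads one node at a time, and either discards that node or exchanges it for a stored one. We ask what happens when the nodes are independent samples of a fixed measure and the procedure is never stopped.

We prove that, with the minimum-perturbation sign rule, almost surely only finitely many exchanges occur, and the remaining nodes carry a positive rule that is exact for the sampled measure itself. We assume that the weighted basis evaluations have nonzero mean and finite moments of all orders, and that no nonzero function in the space vanishes on a set of positive measure. If in addition $N\ge2$, the weights are equal, and the space consists of bounded functions and contains the constants, then the expected number of exchanges is at most $M^{1/2+o(1)}$, and this exponent is attained. On average over a random exponential tilt of such a measure, however small, the expected number is $\mathcal{O}(\log M)$, and an exchange occurs after step $t$ with probability $\mathcal{O}(t^{-1/2})$. Both orders are exact when the basis evaluations have connected support. We deduce improved large-$M$ runtime and stability bounds for these random inputs. Constants depend on the space and the measure.
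\end{abstract}

\maketitle

\section{Introduction}

A measure on a complicated domain is often available only through samples. A large Monte Carlo rule approximates its moments well, but has too many nodes for an expensive integrand. Carath\'eodory-Steinitz pruning \cite{steinitz} reduces an $M$-point positive rule to $N$ of its nodes without changing its moments over an $N$-dimensional space $V$. The streaming form of this procedure (\scsp) holds only $N+1$ nodes at a time \cite{vandenbos,bcn}. B\v{e}l\'ik, Chan, and Narayan \cite{bcn} implement it with $\mathcal{O}(N^2)$ operations per node, prove that it is locally stable in total variation, and apply it to $10^9$ independent samples. They list measures with infinite support as a direction for future work.

The procedure does not need to know $M$ in advance, so it can be run on an infinite stream of samples. Does the resulting sequence of rules converge? The law of large numbers shows that the moments converge, but there is typically a continuum of positive $N$-point rules with the same moments. The nodes could wander among these rules forever, or approach a singular configuration. To our knowledge this question has not been studied.

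This paper makes two main contributions. First, we prove that \scsp{} with the minimum-perturbation sign rule of \cite{bcn} \emph{freezes} on independent samples. Almost surely there is a finite step $T$ after which every new node is discarded. The $N$ stored nodes then carry a positive rule that is exact on $V$ for the sampled measure, and the computed weights converge to the weights of this rule (Theorem \ref{thm:freeze}). Thus \scsp{} finds the nodes of an exact Tchakaloff rule with $\mathcal{O}(N^2)$ storage, although it is never given the exact moments. We assume the almost sure form of the Chebyshev condition of \cite{bcn}, and that the weighted basis evaluations have nonzero mean and finite moments of all orders.

Second, we count the exchanges for equal weights and spaces of bounded functions that contain the constants, with $N\geq2$. The expected number among the first $M$ steps is at most $M^{1/2+o(1)}$, and some measures attain this (Theorem \ref{thm:fixed}). On average over an arbitrarily small random exponential tilt of the measure, the expected number is $\mathcal{O}(\log M)$ and $\Prob(T>t)=\mathcal{O}(t^{-1/2})$. Both orders are exact under a connectedness assumption (Theorem \ref{thm:smoothed}). In that case $T$ is finite but has infinite mean.

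For these random inputs, freezing improves both guarantees of \cite{bcn} as $M\to\infty$. The same output can be computed with asymptotically $\mathcal{O}(N)$ operations per node (Corollary \ref{cor:cost}). In the equal-weight setting above, the local Lipschitz constant stays bounded in $M$, whereas the constant proved in \cite{bcn} grows exponentially (Corollary \ref{cor:stable}). All results are for exact arithmetic and fixed $V$, and we do not track the dependence of constants on $N$.

\section{Background}

We write $[N]=\{1,\ldots,N\}$, and $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell^1$ norms. The positive constants $c,C$ may change from line to line. They may depend on the sampling law, on $V$, and on fixed exponents, but not on time indices. Events $E_t$ hold \emph{with overwhelming probability} if $\Prob(E_t^c)=\mathcal{O}(t^{-q})$ for every $q>0$. The inequalities of Berry-Esseen, Kolmogorov, and Marcinkiewicz-Zygmund for independent sums can be found in \cite{petrov}.

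\subsection{Positive quadrature rules from samples}

Let $V$ be a space of measurable real functions on $X$ with basis $v_1,\ldots,v_N$, and let $\bs v=(v_1,\ldots,v_N)^T$. The stream consists of independent and identically distributed pairs $(x_t,w_t)\in X\times(0,\infty)$, and $\F_t$ is the $\sigma$-algebra generated by the first $t$ pairs. The target measure and its Monte Carlo approximation are
\[
\mu(E)=\E\big[w_1\mathbf 1_{\{x_1\in E\}}\big],\qquad \mu_M=\frac1M\sum_{t\in[M]}w_t\delta_{x_t}.
\]
Plain Monte Carlo has $w_t=1$, and other weights allow importance sampling. Put
\[
\bx_t=w_t\bs v(x_t),\qquad \bmo_t=\sum_{j\in[t]}\bx_j,\qquad \bet=\E\bx_1=\int_X\bs v\,d\mu,
\]
and let $\Lin(A)=\operatorname{span}\{\bx_j:j\in A\}$. A \emph{Tchakaloff rule} for $(\mu,V)$ is a positive measure $\nu$ with at most $N$ atoms and $\int\bs v\,d\nu=\bet$. Such rules exist in great generality \cite{tchakaloff,bayer,schafer}.

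\subsection{The streaming construction}

We recall Algorithm 2 of \cite{bcn}, with one extra stored node and the sign rule used in the analysis and experiments there. We write the unnormalized weight of node $j$ as $u_jw_j$ and call $u_j$ its \emph{multiplier}. The state after step $t\ge N$ is a set $B_t\subset[t]$ of $N$ indices, and a nonnegative sequence $\bu^t$ supported on $B_t$ with
\begin{equation}\label{eq:moments}
\sum_j u^t_j\bx_j=\bmo_t .
\end{equation}
Initially $B_N=[N]$ and the multipliers equal $1$. At step $t>N$, extend $\bu^{t-1}$ to $\widetilde{\bu}$ by setting $\widetilde u_t=1$. Choose $\bs n\ne\bs0$ supported on $B_{t-1}\cup\{t\}$ with $\sum_jn_j\bx_j=\bs0$, and set
\begin{equation}\label{eq:step}
i=\argmin_{j:\,n_j\neq0}\frac{\widetilde u_j}{|n_j|},\qquad \bz=\frac{\widetilde u_i}{n_i}\bs n,\qquad \bu^t=\widetilde{\bu}-\bz,\qquad B_t=(B_{t-1}\cup\{t\})\setminus\{i\}.
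\end{equation}
In a tie we delete only the smallest minimizing index, and keep any other zeroed index with multiplier $0$. The choice of $i$ gives $|z_j|\le\widetilde u_j$ for all $j$, so a multiplier at most doubles in one step:
\begin{equation}\label{eq:double}
0\le u^t_j\le 2^{t-j+1},\qquad j\in[t].
\end{equation}
With $\bp^t=\bu^t/t$, the output for the input $\mu_M$ is $\nu_M=\sum_jp^M_jw_j\delta_{x_j}$.

Step $t>N$ is an \emph{exchange} if $t\in B_t$. Let $J_M$ be the number of exchanges up to step $M$. Let $T\le\infty$ be the supremum of the exchange steps, with $T=N$ if there are none.

\subsection{Alternative approaches}

The closest earlier work besides \cite{bcn} is the implicit quadrature rule of \cite{vandenbos}, which applies this type of recursion to sample sets and is shown to match the sample moments for each $M$.

It is known that a long enough sample \emph{contains} the nodes of an exact rule. This goes back to \cite{wilson} for dense sequences, and was proved for independent samples in \cite{hayakawa}. Sample size bounds and further constructions are given in \cite{hlo,bnt,nsu}. Several of these results need less integrability than ours. However, they search or reweight the whole sample using $\bet$, and they do not show that a procedure which discards nodes irrevocably retains an exact rule.

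The divide-and-conquer algorithms of \cite{litterer,maalouf} prune arbitrary inputs with leading cost $\mathcal{O}(MN)$, but generally return a different rule from \scsp. Exchange steps are counted separately in the cost analysis of a related procedure in \cite{ma}, from which we take the term.

\section{Freezing on infinite streams}

\subsection{Assumptions}

\begin{assumption}\label{as:A}
We assume that:
\begin{itemize}
\item No nonzero $v\in V$ vanishes on a set of positive $\mu$-measure.
\item $\E\|\bx_1\|^q<\infty$ for every $q>0$.
\item $\bet\neq\bs0$.
\end{itemize}
\end{assumption}

The first condition says that $\bx_1$ lies in any given proper subspace with probability zero. Equivalently, almost surely any $N$ of the $\bx_j$ are linearly independent, which is the Chebyshev condition of \cite{bcn}. The vector $\bs n$ in \eqref{eq:step} is then unique up to scaling and has $N+1$ nonzero entries. For counting exchanges we use a stronger assumption.

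\begin{assumption}\label{as:B}
In addition to Assumption \ref{as:A}, we have $N\ge2$, $w_t\equiv1$, $v_1\equiv1$, and $\|\bs v(x)\|\le R$ for all $x\in X$.
\end{assumption}

Assumption \ref{as:B} holds for plain Monte Carlo sampling from a density on a bounded subset of $\R^d$, when $V$ is a polynomial space that properly contains the constants. This includes the polynomial billion-point examples of \cite{bcn}.

\subsection{Freezing results}

\begin{theorem}[Freezing]\label{thm:freeze}
Under Assumption \ref{as:A}, almost surely $T<\infty$ and $\bp^t$ converges in $\ell^1$ to a sequence $\bp^\infty$ with support $B_T$. The measure
\[
\nu_\infty=\sum_{j\in B_T}p^\infty_jw_j\delta_{x_j}
\]
is a Tchakaloff rule for $(\mu,V)$ with $N$ strictly positive weights. Moreover, for every $\delta>0$, with overwhelming probability,
\begin{equation}\label{eq:rate}
\sup_{t\le a\le\infty}\|\bp^a-\bp^t\|_1\le t^{-1/2+\delta}.
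\end{equation}
\end{theorem}

For equal weights, \eqref{eq:rate} bounds the total variation distance from $\nu_t$ to $\nu_\infty$, whether or not the rule has frozen by step $t$.

The proof is in Appendix \ref{app:freeze} and has two parts. By \eqref{eq:double}, a node needs logarithmically many steps to acquire a large weight. We first show that a node lying very close to the span of the older stored nodes is almost certain to be deleted during those steps. The heavy nodes are therefore well conditioned. A deterministic argument then shows that the weights fluctuate little more than the moments do.

\begin{remark}
The sign rule matters. Under Assumption \ref{as:B}, the vector $\bs n$ has entries of both signs, so one may always move in the direction that increases the weight of the new node. This is also a valid pruning, and it makes an exchange at every step.
\end{remark}

\begin{remark}
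The time $T$ depends on the future of the stream, so Theorem \ref{thm:freeze} does not by itself give a stopping criterion. If $\bet$ is known, one linear solve decides whether the current nodes carry an exact positive rule, and the theorem shows that this test eventually succeeds.
\end{remark}

\subsection{Exchange counts}

Although $J_M$ is almost surely bounded, its mean need not be. If $\bet$ happens to lie close to the span of $N-1$ heavy nodes, then $\bmo_t$ crosses that span many times, and every crossing replaces the remaining node.

\begin{theorem}[A fixed measure]\label{thm:fixed}
Let Assumption \ref{as:B} hold.
\begin{enumerate}
\item[(a)] For every $\delta>0$ we have $\E J_M\le CM^{1/2+\delta}$.
\item[(b)] If $V$ consists of polynomials and $\mu$ has a bounded density on a bounded set $X\subset\R^d$, then $\Prob(T>t)\le Ct^{-c}$.
\item[(c)] For $V=\operatorname{span}\{1,x\}$ there is an atomless probability measure on $[-1,1]$ such that $\E J_M\ge M^{1/2}(\log M)^{-C}$ and $\Prob(T>t)\ge(\log t)^{-C}$ for all large $M$ and $t$.
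\end{enumerate}
\end{theorem}

The measure in (c) is strongly concentrated near its own mean. To describe typical behavior we perturb the measure at random, in the manner of smoothed analysis \cite{spielman}. Put $\bs f=(v_2,\ldots,v_N)^T$ and, for $\theta\in\R^{N-1}$,
\[
\psi(\theta)=\log\int_X e^{\theta\cdot\bs f}\,d\mu,\qquad d\mu^\theta=e^{\theta\cdot\bs f-\psi(\theta)}\,d\mu .
\]

\begin{theorem}[A randomly tilted measure]\label{thm:smoothed}
Let Assumption \ref{as:B} hold, and let $\Theta\subset\R^{N-1}$ be a closed ball of any positive radius. Draw $\theta$ uniformly from $\Theta$, and then draw the stream from $\mu^\theta$. With probabilities taken over both draws, for $t,M>N$,
\[
\Prob(T>t)\le Ct^{-1/2},\qquad \Prob(t\in B_t)\le Ct^{-1},\qquad \E J_M\le C\log M .
\]
If the law of $\bs v(x)$ under $\mu$ has connected support, then for all large $t$ and $M$ also
\[
\Prob(T>t)\ge ct^{-1/2},\qquad \E J_M\ge c\log M .
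\]
The constants depend on $\mu$, $V$, and $\Theta$.
\end{theorem}

The exponents do not depend on $N$ or on the dimension of $X$. The connectedness condition holds when $\bs v$ is continuous and $\mu$ has compact connected support in $\R^d$. The upper bounds in Theorems \ref{thm:fixed} and \ref{thm:smoothed} are proved in Appendix \ref{app:upper}, and the lower bounds in Appendix \ref{app:lower}.

\section{Complexity and stability}

For a stored set $B$, let $\{\bs\ell_j\}_{j\in B}$ be the basis dual to $\{\bx_j\}_{j\in B}$, and put
\[
\varrho_B(\bmo)=\min_{j\in B}\frac{\bs\ell_j\cdot\bmo}{\|\bs\ell_j\|}.
\]
If the current moment vector is $\bmo$ and $\bx$ arrives, then $\widetilde u_j=\bs\ell_j\cdot\bmo$ for $j\in B$. We may take $n_j=-\bs\ell_j\cdot\bx$ for $j\in B$, and entry $1$ at the new index. Hence, for any reference vector $\bmo^\circ$,
\begin{equation}\label{eq:certificate}
\|\bmo-\bmo^\circ\|+\|\bx\|<\varrho_B(\bmo^\circ)\quad\Longrightarrow\quad\text{the new node is discarded},
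\end{equation}
because the inequality gives $\widetilde u_j>|n_j|$ for all $j\in B$.

\subsection{The \lscsp{} algorithm: asymptotically \texorpdfstring{$\mathcal{O}(N)$}{O(N)} operations per node}

The test \eqref{eq:certificate} costs $\mathcal{O}(N)$ once $\varrho_B(\bmo^\circ)$ is known. Algorithm \ref{alg:lazy} carries out a full pruning step only when the test fails.

\begin{algorithm}[ht]
\caption{\lscsp: Lazy streaming Carath\'eodory-Steinitz pruning}\label{alg:lazy}
\begin{algorithmic}[1]
\State $B\gets[N]$, $\bmo\gets\bmo_N$, $\bmo^\circ\gets\bmo$; compute $\{\bs\ell_j\}$ and $\varrho_B(\bmo^\circ)$ \Comment{$\mathcal{O}(N^3)$}
\For{$t=N+1,\ldots,M$}
\If{$\|\bmo-\bmo^\circ\|+\|\bx_t\|\ge\varrho_B(\bmo^\circ)$}
\State Find $i$ in \eqref{eq:step}; if $i\ne t$, update $B$ and $\{\bs\ell_j\}$ \Comment{$\mathcal{O}(N^2)$}
\State $\bmo^\circ\gets\bmo+\bx_t$; compute $\varrho_B(\bmo^\circ)$ \Comment{$\mathcal{O}(N^2)$}
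\EndIf
\State $\bmo\gets\bmo+\bx_t$
\EndFor
\State \Return $B$ and $p_j=\bs\ell_j\cdot\bmo/M$ for $j\in B$
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:cost}
Under Assumption \ref{as:A}, \lscsp{} returns the same rule as \scsp{} and uses $\mathcal{O}(N^2)$ storage. There is an almost surely finite random variable $Z$, not depending on $M$, such that the operation count apart from basis evaluations is $\mathcal{O}(MN+N^3+ZN^2\log M)$, with an absolute implied constant.
\end{corollary}

\begin{proof}
The outputs agree by \eqref{eq:certificate}, and an exchange is a rank-one update of an inverse matrix. Fix a stream for which Theorem \ref{thm:freeze} and the strong law of large numbers hold. Then $\varrho_{B_t}(\bmo_t)/t\to\varrho_*\coloneqq\varrho_{B_T}(\bet)>0$, and $\|\bmo_t-t\bet\|+\|\bx_t\|=o(t)$. Put $\beta=\varrho_*/(2\|\bet\|)$. Uniformly for $t<a\le(1+\beta)t$,
\[
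\|\bmo_{a-1}-\bmo_t\|+\|\bx_a\|\le\varrho_*t/2+o(t).
\]
So a full step at a large time $t$ is followed by no other until after time $(1+\beta)t$.
\end{proof}

\subsection{Stability as \texorpdfstring{$M$}{M} grows}

Following \cite{bcn}, let $d_{\mathrm{TV}}(\alpha,\beta)=|\alpha-\beta|/(|\alpha|+|\beta|)$, where $|\cdot|$ is the total variation norm. A \emph{perturbation} of $\mu_M$ is a positive measure obtained by changing its weights and appending new nodes of $X$ to the end of the stream. Theorem 4.1 of \cite{bcn} shows that \scsp{} is locally Lipschitz under such perturbations. Its proof gives a Lipschitz constant of at least $2^{M-N}$, on a radius of at most $2^{-(M-N)}$.

\begin{corollary}\label{cor:stable}
Under Assumption \ref{as:B}, almost surely there are $t_0,K<\infty$ and $\delta_0>0$, depending on the stream but not on $M$, with the following property. If $M\ge t_0$ and $\widetilde\mu$ is a perturbation with $d_{\mathrm{TV}}(\mu_M,\widetilde\mu)<\delta_0/M$, then its pruned rule $\widetilde\nu$ satisfies
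\[
d_{\mathrm{TV}}(\nu_M,\widetilde\nu)\le K\,d_{\mathrm{TV}}(\mu_M,\widetilde\mu).
\]
\end{corollary}

\begin{proof}
Ties have probability zero. Indeed, inductively the multipliers are positive, and the reciprocals of the ratios in \eqref{eq:step} are $|\bs\ell_j\cdot\bx_t|/\widetilde u_j$ and $1=\sum_{j}\bs\ell_j\cdot\bx_t$. Equality of two of these confines $\bx_t$ to finitely many hyperplanes determined by $\F_{t-1}$.

Choose $t_0\ge T$ with $\varrho_{B_T}(\bmo_t)\ge4R$ for all $t\ge t_0$. Let $\Delta=M|\mu_M-\widetilde\mu|$. For $\delta_0\le1/3$ we have $\Delta\le3M\,d_{\mathrm{TV}}(\mu_M,\widetilde\mu)\le3\delta_0\le1$. If $\delta_0$ is small enough, then by continuity the runs on $M\mu_M$ and $M\widetilde\mu$ delete the same indices up to step $t_0$. Before any later step $t$, the perturbed moment vector is within $R$ of $\bmo_{\min(t-1,M)}$, and the arriving vector has norm at most $2R$. By \eqref{eq:certificate}, it is discarded. Both outputs thus have the nodes $B_T$. Their moments differ by at most $R\Delta/M$, so $|\nu_M-\widetilde\nu|\le(R\Delta/M)\sum_{j\in B_T}\|\bs\ell_j\|$.
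\end{proof}

\section{Conclusion}

On independent samples satisfying Assumption \ref{as:A}, streaming pruning with the minimum-perturbation rule settles on the nodes of an exact Tchakaloff rule after finitely many exchanges. Under Assumption \ref{as:B} we found the worst-case growth exponent of the expected number of exchanges and, for connected supports, its exact order after a random tilt.

Several questions remain. Our constants come partly from compactness, so we do not know how the typical freezing time grows with $N$. We also do not know whether integrability of $V$ can replace the moment assumption, or whether low-discrepancy streams freeze.

\begin{thebibliography}{99}
\bibitem{bn} O.~Barndorff-Nielsen, \emph{Information and Exponential Families in Statistical Theory}, Wiley, 1978.
\bibitem{bayer} C.~Bayer and J.~Teichmann, The proof of Tchakaloff's theorem, \emph{Proc. Amer. Math. Soc.} 134 (2006).
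\bibitem{bcn} F.~B\v{e}l\'ik, J.~Chan, and A.~Narayan, Efficient and robust Carath\'eodory-Steinitz pruning of positive discrete measures, arXiv:2510.14916 (2025).
\bibitem{bnt} F.~B\v{e}l\'ik, A.~Narayan, and J.~Turnage, Constructive Tchakaloff results and well-conditioned quadrature through randomized least squares, arXiv:2609.09506 (2026).
\bibitem{remez} Yu.~A.~Brudnyi and M.~I.~Ganzburg, On an extremal problem for polynomials in $n$ variables, \emph{Math. USSR Izv.} 7 (1973).
\bibitem{fenchel} W.~Fenchel, \"Uber Kr\"ummung und Windung geschlossener Raumkurven, \emph{Math. Ann.} 101 (1929).
\bibitem{gill} R.~D.~Gill and B.~Y.~Levit, Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound, \emph{Bernoulli} 1 (1995).
\bibitem{hayakawa} S.~Hayakawa, Monte Carlo cubature construction, \emph{Japan J. Indust. Appl. Math.} 38 (2021).
\bibitem{hlo} S.~Hayakawa, T.~Lyons, and H.~Oberhauser, Estimating the probability that a given vector is in the convex hull of a random sample, \emph{Probab. Theory Related Fields} 185 (2023).
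\bibitem{litterer} C.~Litterer and T.~Lyons, High order recombination and an application to cubature on Wiener space, \emph{Ann. Appl. Probab.} 22 (2012).
\bibitem{ma} Y.~Ma and S.~Ninomiya, A high-order recombination algorithm with adaptive scale selection for weak approximation of stochastic differential equations, arXiv:2611.15564 (2026).
\bibitem{maalouf} A.~Maalouf, I.~Jubran, and D.~Feldman, Fast and accurate least-mean-squares solvers, \emph{Adv. Neural Inf. Process. Syst.} 32 (2019).
\bibitem{nsu} S.~Neumayer, M.~Sch\"afer, and T.~Ullrich, Random nodes with positive weights: Richter-Tchakaloff rules and optimal positive quadrature, arXiv:2610.32699 (2026).
\bibitem{petrov} V.~V.~Petrov, \emph{Limit Theorems of Probability Theory}, Oxford University Press, 1995.
\bibitem{schafer} M.~Sch\"afer and T.~Ullrich, Beyond Tchakaloff quadrature: positive functionals, frames and widths, arXiv:2511.15425 (2025).
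\bibitem{spielman} D.~A.~Spielman and S.-H.~Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, \emph{J. ACM} 51 (2004).
\bibitem{steinitz} E.~Steinitz, Bedingt konvergente Reihen und konvexe Systeme, \emph{J. Reine Angew. Math.} 143 (1913).
\bibitem{tchakaloff} V.~Tchakaloff, Formules de cubatures m\'ecaniques \`a coefficients non n\'egatifs, \emph{Bull. Sci. Math.} 81 (1957).
\bibitem{vandenbos} L.~van den Bos, B.~Sanderse, W.~Bierbooms, and G.~van Bussel, Generating nested quadrature rules with positive weights based on arbitrary sample sets, \emph{SIAM/ASA J. Uncertain. Quantif.} 8 (2020).
\bibitem{wilson} M.~W.~Wilson, A general algorithm for nonnegative quadrature formulas, \emph{Math. Comp.} 23 (1969).
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:freeze}: Freezing}\label{app:freeze}

Assumption \ref{as:A} is in force. For $j\in B_t$ define
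\[
d_j(t)=\dist\big(\bx_j,\Lin(B_t\cap[j-1])\big).
\]
A deleted index never returns, so $d_j(t)$ is nondecreasing in $t$ while $j$ is stored. For $0<\gamma\le1$, call a time $s\ge N$ \emph{$\gamma$-good} if
\[
\dist\Big(\sum_{l\in[k]}a_l\bx_{s+l},\,\Lin(A)\Big)\ge\gamma\max_{l\in[k]}|a_l|
\]
for all $k\in[N]$, all $A\subset B_s$ with $|A|=N-k$, and all $\bs a\in\R^k$. This event belongs to $\F_{s+N}$.

\begin{lemma}\label{lem:good}
There are numbers $\epsilon(\gamma)$, tending to $0$ as $\gamma\to0$, such that $\Prob(s\text{ is not $\gamma$-good}\mid\F_s)\le\epsilon(\gamma)$ for all $s\geq N$. If $s$ is $\gamma$-good and $j\in B_s\cap B_{s+N}$, then
\[
d_j(s+N)\ge\frac{\gamma}{N}\,2^{-(s+N-j)}.
\]
\end{lemma}

\begin{proof}
For a fixed subspace $E$ of dimension $N-k$, let
\[
h(E)=\min_{\max_l|a_l|=1}\dist\Big(\sum_{l\in[k]}a_l\bx_l,E\Big).
\]
This is continuous in $E$, and almost surely positive for each $E$. The functions $E\mapsto\Prob(h(E)\le\gamma)$ are therefore upper semicontinuous on a compact Grassmannian and decrease pointwise to $0$ as $\gamma\downarrow0$. By Dini's theorem they converge uniformly. A union bound over $A\subset B_s$ proves the first claim.

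For the second, call the indices larger than $s$ \emph{fresh}. Since $j$ survives, the $N$ steps after $s$ cannot all delete elements of $B_s$. Let $s+k$, with $k\le N$, be the first step that deletes a fresh index. At step $s+l$ with $l\le k$, the $N+1$ indices in use are
\[
A\cup\{j\}\cup\{s+1,\ldots,s+l\},\qquad A\subset B_s\setminus\{j\},\quad |A|=N-l,
\]
and $A$ contains $B_{s+N}\cap[j-1]$. The update $\bz$ at this step satisfies $\sum_iz_i\bx_i=\bs0$, and $|z_j|\le2^{s+N-j}$ by \eqref{eq:double}. Since $s$ is good,
\[
\gamma\max_{i>s}|z_i|\le|z_j|\dist(\bx_j,\Lin(A))\le2^{s+N-j}d_j(s+N).
\]
The multiplier of the deleted fresh index moves from $1$ to $0$ in at most $N$ such steps. Hence $\gamma\le N2^{s+N-j}d_j(s+N)$.
\end{proof}

Call a sequence $\bz$ \emph{$a$-tame} if it is supported on $B_a\cup\{a+1\}$ and $|z_j|\le2^{a+2-j}$ for all $j$. The next lemma is deterministic.

\begin{lemma}\label{lem:deterministic}
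Let $N\le r\le s\le2r$ and $\kappa\ge1$. Suppose that $\|\bx_j\|\le\kappa$ for $j\in[r]$, and that
\begin{equation}\label{eq:tame}
\|\bz\|_1\le\kappa\Big(1+\Big\|\sum_jz_j\bx_j\Big\|\Big)\quad\text{for all $a$-tame $\bz$}
\end{equation}
whenever $r\le a\le s$. Then
\[
\Big\|\bu^s-\frac sr\bu^r\Big\|_1\le4\kappa^2(3\kappa^2)^N(2+D),\qquad D=\max_{r\le a\le s}\Big\|\bmo_a-\frac ar\bmo_r\Big\|.
\]
\end{lemma}

\begin{proof}
Put $g(a)=\sum_{j\in B_r\setminus B_a}u^r_j$ and $G(a)=2+D+g(a)$. Let $\bs y^a$ be the restriction of $\bu^a-(a/r)\bu^r$ to $B_a$. It is $a$-tame by \eqref{eq:double}, and by \eqref{eq:moments},
\[
\sum_jy^a_j\bx_j=\bmo_a-\frac ar\bmo_r+\frac ar\sum_{j\in B_r\setminus B_a}u^r_j\bx_j .
\]
Thus $\|\bs y^a\|_1\le\kappa(1+D+2\kappa g(a))$.

Suppose that step $a+1\le s$ deletes $j\in B_r$. The update $\bz$ at this step is $a$-tame and lies in the kernel, so $u^a_j=|z_j|\le\kappa$ by \eqref{eq:tame}. Consequently
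\[
u^r_j\le\frac aru^r_j\le u^a_j+\|\bs y^a\|_1\le2\kappa^2G(a),
\]
and $G(a+1)\le3\kappa^2G(a)$. There are at most $N$ such steps, and the other steps leave $G$ unchanged. So $G(s)\le(3\kappa^2)^N(2+D)$. The norm to be bounded is at most $\|\bs y^s\|_1+2g(s)\le4\kappa^2G(s)$.
\end{proof}

\begin{proposition}\label{prop:regular}
For every $\delta>0$, the following event holds with overwhelming probability:
\[
\Reg_t(\delta)=\Big\{\Big\|\bu^s-\frac sr\bu^r\Big\|_1\le t^\delta\sqrt{s-r}\ \text{ whenever }N\le r\le s\le\min(2r,t)\Big\}.
\]
\end{proposition}

\begin{proof}
Fix $q>0$ and let $L=\lceil\delta\log_2t/(5(N+1)^2)\rceil$. By the Marcinkiewicz-Zygmund and Markov inequalities and a union bound, with overwhelming probability
\begin{equation}\label{eq:walk}
\max_{j\le t+1}\|\bx_j\|\le2^L,\qquad\|\bmo_b-\bmo_a-(b-a)\bet\|\le2^L\sqrt{b-a}\quad(0\le a<b\le t).
\end{equation}
For $j\le t$, consider the times $j+lN$ with $1\le l\le\lfloor L/N\rfloor-1$. By Lemma \ref{lem:good} and successive conditioning, the probability that none of them is $\gamma$-good is at most $\epsilon(\gamma)^{\lfloor L/N\rfloor-1}$. Fix $\gamma$, independently of $t$, so that this is $\mathcal{O}(t^{-q-1})$. Outside an event of probability $\mathcal{O}(t^{-q})$, we then have \eqref{eq:walk} and
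\begin{equation}\label{eq:separated}
d_j(a)\ge\gamma2^{-L}/N\qquad\text{whenever }N\le a\le t,\ j\in B_a,\ j\le a-L .
\end{equation}

Fix $a\le t$ and let $O=\{j\in B_a:j\le a-L\}$. If $O$ is nonempty, the product of the singular values of the matrix $[\bx_j]_{j\in O}$ is $\prod_{j\in O}d_j(a)$, by Gram-Schmidt orthogonalization. The largest singular value is at most $\sqrt N2^L$, so the smallest is at least $c4^{-NL}$. An $a$-tame $\bz$ has at most $N+1$ nonzero entries outside $O$, each of modulus at most $2^{L+1}$. Therefore
\[
\|\bz\|_1\le C4^{NL}\Big(\Big\|\sum_jz_j\bx_j\Big\|+C4^L\Big)+C2^L,
\]
and \eqref{eq:tame} holds with $\kappa=C4^{(N+1)L}$.

For $r\le a\le s\le\min(2r,t)$ we have
\[
\bmo_a-\frac ar\bmo_r=\big(\bmo_a-\bmo_r-(a-r)\bet\big)-\frac{a-r}{r}(\bmo_r-r\bet),
\]
so $D\le2^{L+1}\sqrt{s-r}$. For $s>r$, Lemma \ref{lem:deterministic} gives the bound $C2^{(4(N+1)^2+1)L}\sqrt{s-r}$, which is at most $t^\delta\sqrt{s-r}$ for large $t$. The case $s=r$ is trivial.
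\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:freeze}]
Let $0<\delta<1/2$. If $\Reg_{2t}(\delta),\Reg_{4t}(\delta),\Reg_{8t}(\delta),\ldots$ all hold, then
\begin{equation}\label{eq:chain}
\sup_{a\ge t}\|\bp^a-\bp^t\|_1\le\sum_{i\ge0}(2^{i+1}t)^\delta(2^it)^{-1/2}\le Ct^{-1/2+\delta}.
\end{equation}
This happens with overwhelming probability. By the Borel-Cantelli lemma, $\bp^t$ is almost surely Cauchy in $\ell^1$. Since $\delta$ is arbitrary, \eqref{eq:rate} follows.

The limit $\bp^\infty$ is nonnegative and has at most $N$ nonzero entries. Almost surely, for all large $t$, its support lies in $[t]$ and
\[
\Big\|\sum_jp^\infty_j\bx_j-\frac{\bmo_t}t\Big\|\le\|\bp^\infty-\bp^t\|_1\max_{j\le t}\|\bx_j\|\le t^{-1/3}t^{1/4}.
\]
Hence $\sum_jp^\infty_j\bx_j=\bet$.

For a fixed set $A$ of $N-1$ indices, the vectors $\bet$ and $\bx_j$, $j\in A$, are almost surely linearly independent, because $\bet\ne\bs0$ and proper subspaces have probability zero. There are countably many such sets. So almost surely $\bp^\infty$ has exactly $N$ positive entries. For large $t$ the same entries of $\bp^t$ are positive, and thus $B_t=\operatorname{supp}\bp^\infty$. This proves $T<\infty$.
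\end{proof}

\begin{remark}\label{rem:uniform}
Under Assumption \ref{as:B} the proof gives two further statements.

(i) The probability bounds are uniform over the sampling laws $\mu^\theta$ with $\theta$ in a compact set. Indeed, $\|\bx_j\|\le R$, and the densities $d\mu^\theta/d\mu$ are uniformly bounded, so a single function $\epsilon(\gamma)$ serves for all of them.

(ii) Fix $\gamma_0,\rho,q>0$. Suppose that at a time $s_0\geq N$ we have $d_j(s_0)\ge\gamma_0$ for all $j\in B_{s_0}$, and $\|\bmo_{s_0}-s_0\bet\|\le\sqrt{s_0}$. Then
\begin{equation}\label{eq:conditional}
\Prob\Big(\sup_{a\ge r}\|\bp^a-\bp^r\|_1\ge\rho\ \Big|\ \F_{s_0}\Big)\le Cr^{-q},\qquad r\ge s_0,
\end{equation}
where $C$ is independent of $s_0$ and uniform as in (i). To see this, repeat the proof of Proposition \ref{prop:regular} conditionally on $\F_{s_0}$, using only times $r,a\ge s_0$ and taking $\gamma\le\gamma_0$. For $j\le s_0$, \eqref{eq:separated} follows from the monotonicity of $d_j$. For $j>s_0$, all the trial times come after $s_0$. The increments after $s_0$ satisfy \eqref{eq:walk}, and they give $\|\bmo_r-r\bet\|\le2^{L+1}\sqrt r$. Now apply \eqref{eq:chain}.
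\end{remark}

\section{Proofs of Theorems \ref{thm:fixed} and \ref{thm:smoothed}: Upper bounds}\label{app:upper}

From here on Assumption \ref{as:B} is in force. Let $\lambda_1\le\cdots\le\lambda_N$ be the positive entries of $\bp^\infty$. They sum to $1$.

Suppose that a unit vector $\be=(e_1,\be')$ is orthogonal to some $\bs v(x)$. Then $e_1=-\be'\cdot\bs f(x)$, which gives $\|\be'\|\ge1/R$. The covariance matrix of $\bs f$ is nonsingular, so $\operatorname{Var}(\be\cdot\bx_1)\ge c$ uniformly over such $\be$. By the Berry-Esseen inequality, a sum $W_n$ of $n$ independent copies of $\be\cdot(\bx_1-\bet)$ satisfies
\begin{equation}\label{eq:concentration}
\Prob(|W_n-x|\le h)\le C(1+h)n^{-1/2},\qquad x\in\R,\ h\ge0 .
\end{equation}
With $\phi(x)=1/(1+x^2)$ and $n\geq2$, we also have
\begin{equation}\label{eq:local}
\Prob(|W_n-x|\le R)\le Cn^{-1/2}\phi(x/\sqrt n).
\end{equation}
For $|x|\le2R\sqrt n$ this follows from \eqref{eq:concentration}. Otherwise, split the sum into two halves. One half must have modulus at least $|x|/4$, which has probability at most $Cn/x^2$, and we apply \eqref{eq:concentration} to the other. These bounds and the next lemma are uniform in the sense of Remark \ref{rem:uniform}(i).

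\subsection{A fixed measure}

\begin{lemma}\label{lem:exchange}
For all $\delta,q>0$ there is $C$ such that, for $t\ge2N$ and $G\in\F_{\lfloor t/2\rfloor}$,
\[
\Prob(G\cap\{t\in B_t\})\le Ct^{-1/2+\delta}\,\Prob(G)+Ct^{-q}.
\]
\end{lemma}

\begin{proof}
Let $l_*=\lfloor\log_2t\rfloor-1$. For $0\le l\le l_*$ put $r_l=t-2^l\ge t/2$ and $A_l=B_t\cap[r_l]\subset B_{r_l}$. Suppose that $t\in B_t$ and that $\Reg_t(\delta)$ holds. Then $|A_l|\le N-1$. The indices in $B_{r_l}\setminus A_l$ have been deleted by step $t$, so their multipliers at time $r_l$ sum to at most $t^\delta2^{l/2}$. Hence
\[
\dist(\bmo_{r_l},\Lin(A_l))\le Rt^\delta2^{l/2}.
\]
The sets $A_l$ decrease with $l$, so $\{0,\ldots,l_*\}$ splits into at most $N$ intervals on which $A_l$ is constant. For each such interval $[l,l']$ the following event occurs:
\[
Q(l,l')=\big\{\dist(\bmo_{r_l},\Lin(A))\le Rt^\delta2^{l/2}\text{ for some }A\subset B_{r_{l'}},\ |A|=N-1\big\}.
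\]
It belongs to $\F_{r_l}$, and
\[
\Prob\big(Q(l,l')\mid\F_{r_{l'}}\big)\le Ct^\delta2^{-(l'-l)/2}.
\]
This is trivial if $l=l'$. Otherwise it follows from \eqref{eq:concentration}, applied to the normals of the $N$ hyperplanes $\Lin(A)$ with $n=2^{l'}-2^l\ge2^{l'-1}$.

Fix a partition into at most $N$ intervals. The differences $l'-l$ sum to at least $l_*+1-N$. Conditioning successively in order of time, the probability that $G$ and all the corresponding events $Q$ occur is at most $Ct^{N\delta-1/2}\Prob(G)$. There are $\mathcal{O}((\log t)^N)$ partitions, $\Prob(\Reg_t(\delta)^c)\le Ct^{-q}$, and $\delta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}(a) and (b)]
For (a), take $G$ to be the whole space in Lemma \ref{lem:exchange} and sum over $t$.

For (b), note that $\det(\bet,\bs v(x_1),\ldots,\bs v(x_{N-1}))$ is a nonzero polynomial. By the Remez inequality \cite{remez}, the part of a fixed cube on which a given nonzero polynomial has modulus at most $\epsilon$ has volume at most $C\epsilon^\alpha$, for some $\alpha\in(0,1]$. It follows that
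\begin{equation}\label{eq:smallball}
\Prob\big(\dist(\bet,\Lin(A))\le\epsilon\big)\le C\epsilon^\alpha
\end{equation}
for each fixed set $A$ of at most $N-1$ indices.

Put $b=\alpha/(6N)$ and $\epsilon_k=t^{-b^{k-1}/3}$ for $k\in[N]$. Put $s_1=t$ and $s_k=\lceil\epsilon_k^{-3}\rceil$ for $k\geq2$. By \eqref{eq:rate}, with overwhelming probability $\|\bp^{s_k}-\bp^\infty\|_1\le\epsilon_k$ for all $k$. Suppose this holds and $T>t$. Then $p^t_T=0<p^\infty_T$, so $\lambda_1\le\epsilon_1$. For large $t$ we also have $\lambda_N\ge1/N>\epsilon_N$. Hence $\lambda_k\le\epsilon_k$ and $\lambda_{k+1}>\epsilon_{k+1}$ for some $k<N$.

The set $A$ carrying the $N-k$ largest limiting weights then lies in $[s_{k+1}]$, and $\dist(\bet,\Lin(A))\le NR\epsilon_k$. By \eqref{eq:smallball} and a union bound over $A$, this has probability at most $Cs_{k+1}^N\epsilon_k^\alpha\le C\epsilon_k^{\alpha/2}$. Summing over $k$ proves (b).
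\end{proof}

\subsection{A randomly tilted measure}

Let $\Omega\subset\R^{N-1}$ be the interior of the convex hull of the support of the law of $\bs f$. Since $\bs f$ is bounded and has nonsingular covariance, $\nabla\psi$ is a smooth diffeomorphism from $\R^{N-1}$ onto $\Omega$ \cite[Chapter 9]{bn}. We index the tilts by their means $y=\nabla\psi(\theta)$, write $\Prob_y$ for the law of the stream, and now set $\bet=(1,y)$. For compact $Y\subset\Omega$ let
\[
\Prob_Y=\int_Y\Prob_y\,dy,
\]
a finite measure on pairs consisting of $y$ and a stream. The probability in Theorem \ref{thm:smoothed} is bounded above and below by constant multiples of $\Prob_Y$ with $Y=\nabla\psi(\Theta)$. An $\F_s$-measurable object is a function of $x_1,\ldots,x_s$ alone.

The next lemma expresses that $s$ samples locate $y$ only to within about $s^{-1/2}$. Differentiating the likelihood against a smooth prior is the device behind the van Trees inequality \cite{gill}.

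\begin{lemma}\label{lem:posterior}
Let $Y\subset\Omega$ be compact and $\delta\in(0,1)$. There are a compact $Y'\subset\Omega$ and a constant $C$ such that
\[
\Prob_Y\big(G\cap\{\dist(y,F)\le\epsilon\}\big)\le C(\epsilon\sqrt s)^k\,\Prob_{Y'}(G)^{1-\delta}
\]
for all $s\ge1$, $\epsilon>0$, $G\in\F_s$, and $\F_s$-measurable affine subspaces $F\subset\R^{N-1}$ of codimension $k\ge1$.
\end{lemma}

\begin{proof}
Choose a smooth $\chi\ge0$ that equals $1$ on $Y$ and has compact support $Y'\subset\Omega$. With $\bs f_s=\sum_{j\le s}\bs f(x_j)$, the density of $\Prob_y$ on $\F_s$ with respect to $\mu^{\otimes s}$ is
\[
\Lambda(y)=\exp\big(\theta(y)\cdot\bs f_s-s\psi(\theta(y))\big).
\]
We have $\nabla\log\Lambda=(D\theta)^T(\bs f_s-sy)$, and all higher derivatives of $\log\Lambda$ are $\mathcal{O}(s)$ on $Y'$. So the derivatives of order $k$ of $\chi\Lambda$ are bounded by $CU^k\Lambda\mathbf 1_{Y'}$, where $U=\sqrt s+\|\bs f_s-sy\|$.

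Fix the samples, and choose orthonormal coordinates whose first $k$ directions are normal to $F$. The fundamental theorem of calculus in these $k$ variables gives
\[
\int_{\dist(y,F)\le\epsilon}\chi\Lambda\,dy\le(2\epsilon)^k\int|\partial_1\cdots\partial_k(\chi\Lambda)|\,dy\le C\epsilon^k\int_{Y'}U^k\Lambda\,dy .
\]
Multiply by $\mathbf 1_G$ and integrate over the samples, to obtain the bound $C\epsilon^k\int_GU^k\,d\Prob_{Y'}$. H\"older's inequality finishes the proof, since $\int U^{k/\delta}\,d\Prob_{Y'}\le Cs^{k/(2\delta)}$.
\end{proof}

\begin{lemma}\label{lem:small}
For every compact $Y\subset\Omega$, $k\in[N]$, and $\delta\in(0,1)$, we have $\Prob_Y(\lambda_k\le\epsilon)\le C\epsilon^{k-\delta}$ for all $\epsilon>0$.
\end{lemma}

\begin{proof}
We use downward induction on $k$, for all $Y$ and $\delta$ at once. The case $k=N$ holds because $\lambda_N\ge1/N$. Let $k<N$. We may assume that $\epsilon$ is small, and that $\delta$ is so small that $(k+1-\delta)(1-\delta)\ge k$. The event $\{\lambda_{k+1}\le\epsilon\}$ is covered by the inductive hypothesis. It remains to bound the $\mathcal{O}(\log(1/\epsilon))$ events
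\[
E_\rho=\{\lambda_k\le\epsilon,\ \rho<\lambda_{k+1}\le2\rho\},\qquad\rho=2^i\epsilon<1,\quad i\geq0.
\]

Put $s=\lceil\epsilon^{-\delta}\rho^{-2}\rceil$, so that $\epsilon^{-\delta}\le s\le2\epsilon^{-3}$ and $s^{-1/2+\delta/12}\le\rho$. By \eqref{eq:rate}, we have $\|\bp^s-\bp^\infty\|_1\le\rho$ outside an event of measure $\mathcal{O}(\epsilon^q)$ for every $q$. Let $G\in\F_s$ be the event that at most $N-k-1$ entries of $\bp^s$ exceed $3\rho$. Outside the exceptional event, $E_\rho$ implies $G$, and $G$ implies $\lambda_{k+1}\le4\rho$. The inductive hypothesis gives $\Prob_{Y'}(G)\le C\rho^{k+1-\delta}$ for any compact $Y'\subset\Omega$.

On $E_\rho$, outside the exceptional event, the set $A$ carrying the $N-k$ largest limiting weights lies in $B_s$, and $\dist(\bet,\Lin(A))\le NR\epsilon$. The affine subspace
\begin{equation}\label{eq:flat}
F_A=\{y'\in\R^{N-1}:(1,y')\in\Lin(A)\}
\end{equation}
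has codimension $k$, and $\dist(y,F_A)\le(1+R)\dist(\bet,\Lin(A))$. For the latter, add a multiple of some $\bx_j$, $j\in A$, to the point of $\Lin(A)$ nearest to $\bet$, so as to make its first coordinate $1$. Applying Lemma \ref{lem:posterior} to each of the at most $2^N$ choices of $A\subset B_s$ gives
\[
\Prob_Y(E_\rho)\le C\big(\epsilon^{1-\delta/2}/\rho\big)^k\rho^{(k+1-\delta)(1-\delta)}+C\epsilon^k\le C\epsilon^{k-k\delta/2}.
\]
Sum over $\rho$ and use that $\delta$ is arbitrarily small.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:smoothed}]
The plan is to identify an early time at which $N-1$ of the final nodes are known. In this proof $s\ge N$ ranges over powers of two. Let $H_s\in\F_s$ be the event that $\Reg_s(0.01)$ fails, or that at most $N-2$ entries of $\bp^s$ exceed $s^{-0.48}$. By Proposition \ref{prop:regular}, \eqref{eq:rate}, and Lemma \ref{lem:small} with $k=2$,
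\begin{equation}\label{eq:H}
\Prob_Y(H_s)\le\Prob_Y(\lambda_2\le2s^{-0.48})+Cs^{-1}\le Cs^{-0.9}
\end{equation}
for every compact $Y\subset\Omega$. Let $A_s\subset B_s$ carry the $N-1$ largest entries of $\bp^s$, and let $\be_s$ be an $\F_s$-measurable unit normal to $\Lin(A_s)$.

By \eqref{eq:chain} there is a fixed power of two $s_*$ with the following property. If $s\ge s_*$, $H_s$ fails, and $\Reg_{2s}(0.01),\Reg_{4s}(0.01),\ldots$ all hold, then $A_s\subset B_a$ for all $a\ge s$. In that case,
\begin{equation}\label{eq:wall}
\text{an exchange at a step $a+1>s$ requires }|\be_s\cdot\bmo_a|\le R.
\end{equation}
Indeed, the deleted index $i$ is the one in $B_a\setminus A_s$, so the update $\bz$ satisfies $\be_s\cdot\bmo_a=z_i\,\be_s\cdot\bx_i=-z_{a+1}\,\be_s\cdot\bx_{a+1}$, and $|z_{a+1}|\le1$.

Let $t$ be large, and let $\sigma$ be the largest power of two not exceeding $t^{3/4}$. Discarding an event of measure $\mathcal{O}(t^{-2})$, we may assume that $\Reg_s(0.01)$ holds for all $s>\sigma$. By \eqref{eq:H} and Lemma \ref{lem:exchange},
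\[
\Prob_Y(H_\sigma)\le Ct^{-0.675},\qquad\Prob_Y(H_\sigma\cap\{t\in B_t\})\le Ct^{-1},
\]
so we may also assume that $H_\sigma$ fails. Let $s\in[s_*,\sigma]$ be minimal such that $H_s,H_{2s},\ldots,H_\sigma$ all fail. Then \eqref{eq:wall} applies and $G_s$ occurs, where $G_s=H_{s/2}$ for $s>s_*$ and $G_{s_*}$ is the whole space. We bound the contribution of each fixed $s$.

Let $\beta$ be an $\F_s$-measurable number. The slab $\{y:|\be_s\cdot\bet-\beta|\le\epsilon\}$ lies within distance $R\epsilon$ of a hyperplane. Lemma \ref{lem:posterior} with $k=1$ and $\delta=0.05$, together with \eqref{eq:H}, gives
\begin{equation}\label{eq:slab}
\Prob_Y\big(G_s\cap\{|\be_s\cdot\bet-\beta|\le\epsilon\}\big)\le C\epsilon s^{-1/3}.
\end{equation}
Summing over parallel slabs of width $t^{-1/2}$, we obtain
\begin{equation}\label{eq:phi}
\int_{G_s}\phi\big(\sqrt t\,(\be_s\cdot\bet-\beta)\big)\,d\Prob_Y\le Ct^{-1/2}s^{-1/3}.
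\end{equation}
Write $W_n=\be_s\cdot(\bmo_{s+n}-\bmo_s-n\bet)$. Given $y$ and $\F_s$, this is a centered random walk.

First consider an exchange at step $t$. Put $n=t-1-s\ge t/2$ and $\beta=-\be_s\cdot\bmo_s/n$. Then \eqref{eq:wall} reads $|W_n+n(\be_s\cdot\bet-\beta)|\le R$. By \eqref{eq:local} and \eqref{eq:phi}, the contribution of $s$ is at most $Ct^{-1}s^{-1/3}$. Summing over powers of two gives $\Prob_Y(t\in B_t)\le C/t$, and summing over $t$ gives the bound on $\E J_M$.

Next suppose that $T>t$. Then $|\be_s\cdot\bmo_a|\le R$ for some $a\ge t$. Since $\be_s\cdot\bmo_a=a\,\be_s\cdot\bet+\be_s\cdot(\bmo_s-s\bet)+W_{a-s}$, we get
\[
|\be_s\cdot\bet|\le\frac{3Rs}t+\sup_{a\ge t}\frac{|W_{a-s}|}a .
\]
By Kolmogorov's inequality on dyadic blocks, the supremum is at least $x$ with conditional probability at most $C/(tx^2)$. The displayed event thus has conditional probability at most
\[
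\mathbf 1_{\{|\be_s\cdot\bet|\le6Rs/t\}}+C\phi(\sqrt t\,\be_s\cdot\bet).
\]
By \eqref{eq:slab} and \eqref{eq:phi}, the contribution of $s$ is at most $C(s^{2/3}t^{-1}+s^{-1/3}t^{-1/2})$. The sum over powers of two $s\le t^{3/4}$ is at most $Ct^{-1/2}$.
\end{proof}

\section{Proofs of Theorems \ref{thm:fixed} and \ref{thm:smoothed}: Lower bounds}\label{app:lower}

We prescribe an initial segment of the stream that creates $N-1$ heavy nodes whose span passes close to $\bet$. Let $\bs b_1,\ldots,\bs b_N$ be linearly independent points in the support of the law of $\bx_1$. Let $\alpha_1,\ldots,\alpha_{N-1}$ be positive rationals with sum $1$, and suppose that
\begin{equation}\label{eq:target}
\sum_{i<N}\alpha_i\bs b_i=(1,y_*),\qquad y_*\in\Omega .
\end{equation}
Consider integers $s_0>N$ for which all the numbers $n_i=\alpha_i(s_0-1)$ are integers. For small $h>0$, let $G_0\in\F_{s_0}$ be the event that $n_i$ of the first $s_0-1$ vectors $\bx_j$ lie within distance $h$ of $\bs b_i$ for each $i<N$, and that $\bx_{s_0}$ lies within distance $h$ of $\bs b_N$. This event has positive probability.

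\begin{lemma}\label{lem:lower}
Let $s_0$ be sufficiently large, and then let $h$ be sufficiently small. On $G_0$ we have $B_{s_0}=A\cup\{s_0\}$, where $A$ contains one index from each of the first $N-1$ clusters. There are $c>0$ and integers $t_1,C_1$ such that, on $G_0$, whenever
\[
t\ge t_1,\qquad\|y-y_*\|\le1/s_0,\qquad\dist(\bet,\Lin(A))\le t^{-1/2},
\]
we have
\[
\Prob_y(T>t\mid\F_{s_0})\ge c,\qquad\Prob_y(J_{t+C_1}>J_t\mid\F_{s_0})\ge ct^{-1/2}.
\]
\end{lemma}

\begin{proof}
First fix $s_0$ and let $h\to0$; all limits are uniform on $G_0$. At time $s_0-1$ the multipliers are nonnegative and sum to $s_0-1$. By \eqref{eq:moments} and linear independence, their total on cluster $i$ tends to $n_i$. So all $N-1$ clusters are represented, and exactly one of them by two indices.

At step $s_0$, the unit kernel vector tends, up to sign, to the vector with entries $\pm1/\sqrt2$ at these two indices and zeros elsewhere. Their ratios in \eqref{eq:step} stay bounded, and all other ratios tend to infinity. One of the two is therefore deleted. This proves the claim about $B_{s_0}$, and \eqref{eq:moments} shows that the multipliers on $A$ tend to the $n_i$.

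Put $\rho=\min_i\alpha_i/4$, and let $\gamma_0$ be half the smallest singular value of $[\bs b_1,\ldots,\bs b_N]$. For small $h\le1/(2s_0)$ and $\|y-y_*\|\le1/s_0$ we obtain
\[
p^{s_0}_j\ge2\rho\ \ (j\in A),\qquad d_j(s_0)\ge\gamma_0\ \ (j\in B_{s_0}),\qquad\|\bmo_{s_0}-s_0\bet\|\le2R+2 .
\]
The numbers $\rho$ and $\gamma_0$ do not depend on $s_0$. We can therefore choose $s_0$ so large that \eqref{eq:conditional} applies with $q=4$, and that its right side is at most $1/2$ at $r=s_0$.

Now let $t$ be large and $r=\lfloor\sqrt t\rfloor$. The event $G_1=\{p^r_j\ge\rho\text{ for all }j\in A\}\in\F_r$ has conditional probability at least $1/2$. By \eqref{eq:conditional} at time $r$, the conditional probability that $G_1$ occurs and an index of $A$ is later deleted is $\mathcal{O}(t^{-2})$.

Let $\be$ be a unit normal to $\Lin(A)$. While $B_a=A\cup\{i\}$, we have $\be\cdot\bmo_a=u^a_i\,\be\cdot\bx_i$ with $u^a_i\ge0$. Thus, as long as $A$ is retained, $\be\cdot\bmo_a$ cannot pass from positive to negative without an exchange.

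We have $|\be\cdot\bmo_r|\le R\sqrt t$ and $|\be\cdot\bet|\le t^{-1/2}$. Given $\F_r$, the variable $\be\cdot\bmo_t$ therefore has mean $\mathcal{O}(\sqrt t)$ and variance comparable to $t$. The Berry-Esseen inequality gives, for a sufficiently large constant $C_0$ and all large $t$,
\[
\Prob_y(0<\be\cdot\bmo_t\le\sqrt t\mid\F_r)\ge c,\qquad\Prob_y(0<\be\cdot\bmo_t\le C_0\mid\F_r)\ge ct^{-1/2}.
\]
After the first event, $\be\cdot\bmo_{2t}<0$ with conditional probability at least $c$, again by Berry-Esseen. For the second, note that an increment $\be\cdot\bx$ is bounded, has variance at least $c$, and has mean tending to $0$. Hence $\Prob_y(\be\cdot\bx\le-c)\ge c$ for some $c>0$. So after the second event, $\be\cdot\bmo_{t+C_1}<0$ with conditional probability bounded below, for a suitable constant $C_1$. Intersecting with $G_1$ and subtracting $\mathcal{O}(t^{-2})$ proves both bounds.
\end{proof}

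\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:smoothed}]
Fenchel's theorem \cite{fenchel} states that every point in the convex hull of a compact connected subset of $\R^{N-1}$ is a convex combination of at most $N-1$ of its points. Apply it to an interior point $y_0$ of $Y=\nabla\psi(\Theta)$. After pruning this combination, $(1,y_0)$ is a convex combination of at most $N-1$ linearly independent points in the support of the law of $\bx_1$. That support spans $\R^N$, so we can complete these points to $\bs b_1,\ldots,\bs b_N$. A small change of the first $N-1$ coefficients gives \eqref{eq:target}, with $y_*$ in the interior of $Y$.

Apply Lemma \ref{lem:lower}, with $s_0$ so large that the ball $\|y-y_*\|\le1/s_0$ lies in $Y$. On $G_0$, the hyperplane $F_A$ of \eqref{eq:flat} passes within $h\le1/(2s_0)$ of $y_*$. Since $\dist(\bet,\Lin(A))\le\dist(y,F_A)$, the points $y$ satisfying the conditions of the lemma have Lebesgue measure at least $ct^{-1/2}$. The density of $\Prob_y$ on $\F_{s_0}$ is bounded below uniformly for $y\in Y$. By Fubini's theorem,
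\[
\Prob_Y(T>t)\ge ct^{-1/2},\qquad\Prob_Y(J_{t+C_1}>J_t)\ge ct^{-1}.
\]
Summing the second bound over multiples $t$ of $C_1$ gives $\E J_M\ge c\log M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}(c)]
Let $\mu$ be the symmetric probability measure on $[-1,1]$ with $\mu([-\epsilon,\epsilon])=1/(1+\log(1/\epsilon))$ for $0<\epsilon\le1$. It is atomless and has full support, so Assumption \ref{as:B} holds for $\bs v(x)=(1,x)^T$. Apply Lemma \ref{lem:lower} with $\bs b_1=(1,0)^T$, $\bs b_2=(1,1)^T$, $\alpha_1=1$, and $y=y_*=0$, which corresponds to $\mu$ itself.

For large $t$, the part of $G_0$ on which $|x_j|\le t^{-1/2}$ for all $j<s_0$ has probability at least $c(\log t)^{-s_0}$. On this event $\dist(\bet,\Lin(A))\le t^{-1/2}$. Hence
\[
\Prob(T>t)\ge c(\log t)^{-s_0},\qquad\Prob(J_{t+C_1}>J_t)\ge ct^{-1/2}(\log t)^{-s_0}.
\]
Summing the second bound over multiples $t$ of $C_1$ completes the proof.
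\end{proof}

\end{document}
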